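# Optimal Uniform Rates for the Estimation of Densities from Dependent Data by Smooth Interpolation of the Cumulative

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study density estimates obtained by fitting a smooth distribution function to the data and differentiating it. For $N$ independent univariate observations whose distribution function has $K$ bounded derivatives, Magdon-Ismail and Atiya proved that such an estimate has $L_\infty$ error $O((\log\log N/N)^{(K-1)/2K})$. We drop independence, allow any dimension, and replace this rate by the best possible one. For every sequence of bounds on the strong mixing coefficients and every $N$, we determine the minimax $L_\infty$ risk up to constants that depend on neither. One estimator attains it with no knowledge of the dependence.

Without assumptions on joint densities, the optimal rate for independent data survives only if the mixing bounds eventually vanish. With bounded pair densities and enough smoothness, it survives if and only if the bound at lag $k$ is $O((\log k/k)^2)$.

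We then let both the smoothness and the dependence be unknown. We give a necessary and sufficient condition for adaptation to both, and find the optimal adaptive rate. In one dimension the condition is that the mixing bounds be $O(k^{-2})$.

**Keywords:** density estimation, distribution function, strong mixing, minimax risk, convergence rate, adaptation, maximal inequality.

## 1 Introduction

Many of the samples from which densities are estimated are recorded over time. Price changes, measured signals and the output of Monte Carlo simulations are examples, and their successive values are usually dependent. One would like to know how much accuracy the dependence costs, and whether it must be known in advance. We answer these questions for the uniform error under strong mixing, the weakest of the classical mixing conditions.

### 1.1 Existing Convergence Results

Magdon-Ismail and Atiya [18] proposed smooth interpolation of the cumulative (SIC). Let $x_{(1)}\le\dots\le x_{(N)}$ be an ordered independent sample from a distribution function $G$ with $K\ge2$ bounded derivatives. Consider the distribution functions $H$ such that
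$$|H(x_{(i)})-i/(N+1)|\le\delta_N\qquad\text{for all }i,\tag{1}$$
where $\delta_N=\nu\sqrt{\log\log N/2N}$ and $\nu>2$. Choose one that nearly minimizes $\sup|H^{(K)}|$. Their main result [18, theorem 3.6] is that $\sup|H'-G'|=O((\log\log N/N)^{(K-1)/2K})$ with probability tending to one. They also describe a multivariate version and apply the method to stock prices, but the theorem covers neither several dimensions nor dependent data.

For independent data much more is known. The minimax rate is $(\log N/N)^{(K-1)/(2K-1)}$ [11], [22], the exact constant was found by Korostelev and Nussbaum [12], and the rate can be attained without knowing $K$ [8], [15].

For dependent data, Yu [24] bounded the uniform error of kernel estimators under absolute regularity and gave conditions under which the independent rate persists. Hansen [10] obtained that rate under strong mixing, assuming bounded pair densities and sufficiently fast polynomial decay. Alvarez and Pinto [1] came within a logarithmic factor of it under exponential decay. Lovas and Tukora [17] bound the uniform error of a median-of-means kernel estimator under strong mixing. Ragache and Wintenberger [20] obtained slower uniform rates under related weak dependence conditions, and asked what the minimax rates are. Integrated losses are treated in [23], [6], and general maximal inequalities under absolute regularity in [5].

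To our knowledge, these works do not determine how the minimax uniform risk depends on the mixing coefficients.

### 1.2 Overview of the New Results

Our main result, theorem 3.2, gives that risk for every sequence of mixing bounds, whether summable or not. For independent data it reduces to the classical rate, for which we claim no novelty. It improves on the rate of [18] whenever the mixing coefficients are summable. Theorem 3.4 shows that SIC itself attains the optimal rate for the usual mixing sequences once the tolerance in (1) is reduced. Theorem 3.5 determines when one can adapt to smoothness and dependence together, and at what price.

Section 2 describes the estimators, section 3 states the convergence results, and section 4 discusses their limits. The proofs are collected in the appendix.

## 2 New Density Estimation Techniques

Let $\mathcal G$ be the set of distribution functions on $\mathbf R^d$ with a continuous density. For $H\in\mathcal G$ we write $H'$ for the density and $H(I)$ for the mass of a set $I$. The supremum norm is $\|\cdot\|$.

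For an integer $K\ge2$, let $|H|_K$ be the largest supremum norm of the partial derivatives of $H'$ of order $K-1$, with $|H|_K=\infty$ if $H'\notin C^{K-1}$. Put
$$\kappa=1+(K-1)/d .$$
When $d=1$ we have $|H|_K=\|H^{(K)}\|$ and $\kappa=K$.

The data $x_1,\dots,x_N$ have common distribution $G$, density $g$ and sample distribution $G_N$. Let $\mathcal D_N$ consist of the volumes $1,2^{-d},2^{-2d},\dots$ that exceed $2^{-d}/N$. For $h\in\mathcal D_N$ define
$$\Delta_h(H,F)=\sup\{|H(I)-F(I)|:\ I\text{ a dyadic cube of volume }h\}.$$
A dyadic cube is a union of smaller ones, so $\Delta_h/h$ is nonincreasing in $h$.

Both techniques fit the increments of the cumulative rather than its values. Choosing a regular function subject to constraints at many scales is an established idea; see [19], [4].

### 2.1 FIC (Finest Interpolation of the Cumulative)

This technique uses $K$ and a bound $A$ on $|G|_K$. It uses nothing about the dependence.

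1. Find the smallest $\hat h\in\mathcal D_N$ for which some $H\in\mathcal G$ satisfies $|H|_K\le A$ and $\Delta_{\hat h}(H,G_N)\le\hat h^{\kappa}$. The value $1$ always qualifies.
2. Choose such an $H$, and estimate $g$ by $H'$.

### 2.2 MIC (Median Interpolation of the Cumulative)

This technique uses neither $K$ nor $A$. It has two fixed parameters $\theta_0>1$ and $L$, which are specified in theorem 3.5. The constants $c_0,c_2,c_3,\dots$ are those of lemma A.1.

1. Let $q$ be the smallest odd integer with $q\ge7\log N$. Put $n=\lfloor N/(2q)\rfloor$, $\tau=\lceil n^{1/(1+\theta_0)}\rceil$ and $m=\lfloor n/\tau\rfloor$. For $i=1,\dots,q$, the $i$th *stretch* consists of the $m\tau$ observations following time $2(i-1)n$. Cut it into $m$ blocks of length $\tau$.

2. For each stretch and each dyadic cube $I$ with volume in $\mathcal D_N$, let $Z_1,\dots,Z_m$ be the numbers of points that the blocks place in $I$, and let $\bar Z$ be their mean. Form the interval
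$$\frac{\bar Z}{\tau}\pm\frac{L}{m\tau}\Big[\Big(\sum_l(Z_l-\bar Z)^2\Big)^{1/2}+\tau\Big].\tag{2}$$

3. Let $G^-(I)$ and $G^+(I)$ be the medians of the $q$ lower and the $q$ upper endpoints. Let $\sigma(h)$ be the largest value of $G^+(I)-G^-(I)$ over cubes of volume $h$.

4. Call $H\in\mathcal G$ *feasible* if $\|H'\|\le\log N$ and $G^-(I)\le H(I)\le G^+(I)$ for all these cubes. Minimize, to within $1/N$,
$$c_{K'}|H|_{K'}\,h^{(K'-1)/d}+c_0\,\sigma(h)/h\tag{3}$$
over feasible $H$, integers $K'\ge2$ and $h\in\mathcal D_N$. Estimate $g$ by $H'$. If $n=0$, or if no finite value is available, return the standard normal density.

Both estimators depend only on which of the finest cubes the observations fall in. This information takes countably many values, so any fixed rule for making the choices is measurable.

## 3 Convergence of the Density Estimation Techniques

We first outline the argument. The error of a smooth fit is controlled by the largest deviation of a cell frequency from its mean. A union bound would pay for the mixing coefficient once for each cell, which is too much. However, an observation lies in only one cell, so its vector of cell indicators has Euclidean length at most one. We bound the influence of the remote past on all cells at once in the Euclidean norm. What remains is a martingale, and we apply the union bound only to it, with the cells ranked by variance.

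The lower bounds come from processes that occasionally stay in one cell for a long time.

### 3.1 The Model and the Rate

Let $(x_t)_{t\in\mathbf Z}$ be strictly stationary and let $\mathcal F_t=\sigma(x_s:s\le t)$. The strong mixing coefficient $\alpha(k)$ is the supremum of $|P(E\cap E')-P(E)P(E')|$ over $E\in\mathcal F_0$ and $E'\in\sigma(x_s:s\ge k)$.

**Definition 3.1** *A profile is a sequence $1=a_0\ge a_1\ge\cdots$ tending to zero. The class $\mathcal P_1(K,A,a)$ consists of the stationary laws with $|G|_K\le A$ and $\alpha(k)\le a_k$ for all $k\ge1$. Its subclass $\mathcal P_2(K,A,a)$ consists of the laws for which every pair $(x_0,x_k)$, $k\ge1$, has a density bounded by $A$.*

Independent data correspond to $a_1=0$. For $0<p\le1$ put
$$T_N=\min\{k\ge1:a_k\le k/N\},$$
$$V_N(p)=\sum_{0\le k<T_N}\min(p,a_k),\qquad U_N(p)=p\max_{0\le k<T_N}(k+1)\log_+\frac{a_k}{p}.$$
Quantities like $T_N$ and $V_N$ are familiar from covariance inequalities for mixing sequences [21]. For the class $\mathcal P_\gamma$, $\gamma\in\{1,2\}$, define $h_N\in(0,1]$ and the rate $r_N$ by
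$$W_N(h)=\max\{h\log(e/h),\,V_N(h^\gamma),\,U_N(h^\gamma)\},\qquad Nh_N^{2\kappa}=W_N(h_N),\qquad r_N=h_N^{\kappa-1}.\tag{4}$$
The solution exists and is unique, because $W_N(h)/h^2$ is continuous and nonincreasing, $W_N(h)\ge h$, and $W_N(1)\le T_N\le N$. It satisfies $h_N\ge N^{-1/(2\kappa-1)}$.

### 3.2 Convergence to the True Density

**Theorem 3.2 (Minimax rate for every profile)** *Let $K\ge2$, $A>0$ and $\gamma\in\{1,2\}$. If $\gamma=2$, assume $K>d+1$. There are constants $0<c<C$, depending only on $d,K,A$, such that for every profile $a$ and every $N\ge1$,*
$$c\,r_N\le\inf_{\hat g}\sup_{\mathcal P_\gamma(K,A,a)}E\|\hat g-g\|\le\sup_{\mathcal P_\gamma(K,A,a)}E\|H'-g\|\le C\,r_N .$$
*Here the infimum is over all estimators, and $H$ is given by FIC.*

PROOF: See appendices B.1 and B.2. ∎

**Note 1:** Write $r_N^0=(\log N/N)^{(\kappa-1)/(2\kappa-1)}$. Solving (4) gives the following orders (appendix B.3).

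| $a_k$ for $k\ge1$ | $r_N$ for $\mathcal P_1$ | $r_N$ for $\mathcal P_2$ |
|---|---|---|
| $0$ | $r_N^0$ | $r_N^0$ |
| $\exp(-k^\theta)$, $\theta>0$ | $((\log N)^{1+1/\theta}/N)^{\frac{\kappa-1}{2\kappa-1}}$ | $r_N^0$ |
| $(k+1)^{-\theta}$, $\theta\ge2$ | $N^{-\frac{\kappa-1}{2\kappa-1+1/\theta}}$ | $r_N^0$ |
| $(k+1)^{-\theta}$, $1<\theta<2$ | $N^{-\frac{\kappa-1}{2\kappa-1+1/\theta}}$ | $N^{-\frac{\kappa-1}{2\kappa-2+2/\theta}}$ |
| $(k+1)^{-1}$ | $(\log N/N)^{\frac{\kappa-1}{2\kappa}}$ | as for $\mathcal P_1$ |
| $(k+1)^{-\theta}$, $0<\theta<1$ | $N^{-\frac{\theta(\kappa-1)}{(1+\theta)\kappa}}$ | as for $\mathcal P_1$ |

**Note 2:** Each term of $W_N$ is at most $\sum_ka_k$. In one dimension we therefore have $r_N\le(\sum_ka_k/N)^{(K-1)/2K}$. Thus summable mixing coefficients already give a faster rate than the one proved in [18] for independent data.

**Note 3:** The processes used in the lower bound also have absolute regularity ($\beta$-mixing) coefficients at most $a_k$. Assuming $\beta$-mixing in place of strong mixing therefore does not change the rate.

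**Corollary 3.3 (When dependence is free)** *In the setting of theorem 3.2, the minimax risk over $\mathcal P_1$ is $O(r_N^0)$ if and only if $a_k=0$ for all large $k$. The minimax risk over $\mathcal P_2$ is $O(r_N^0)$ if and only if $a_k=O((\log k/k)^2)$.*

PROOF: See appendix B.3. ∎

### 3.3 Convergence of SIC

The estimator of [18] needs no change other than a smaller tolerance.

**Theorem 3.4 (SIC at the optimal rate)** *Let $d=\gamma=1$. For $k\ge1$ let $a_k$ be $0$, or $\exp(-k^\theta)$ with $\theta>0$, or $(k+1)^{-\theta}$ with $\theta>1$. Take $\delta_N=\lambda h_N^K$ in (1), where $\lambda\ge1$. There is a constant $C=C(K,A,a)$ such that, under every law in $\mathcal P_1(K,A,a)$, the following holds with probability at least $1-C/\lambda$. The set of $H\in\mathcal G$ satisfying (1) is nonempty, and every member for which $|H|_K$ is within $1$ of the infimum satisfies*
$$\|H'-g\|\le C\lambda\,r_N .$$

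PROOF: See appendix B.4. ∎

**Note 4:** As in [18], this estimator does not use $A$. Letting $\lambda$ grow arbitrarily slowly gives a bound that holds with probability tending to one.

### 3.4 Convergence with Unknown Smoothness and Dependence

Let $n\asymp N/\log N$ be as in section 2.2, and define
$$\rho_N(K,a)=h^{\kappa-1},\qquad\text{where } h\in(0,1]\text{ solves } nh^{2\kappa}=V_n(h).\tag{5}$$
Fix $K_0\ge2$ and a profile $\bar a$. We call an estimator *adaptive* if its maximal risk over $\mathcal P_1(K,A,a)$ is $O(\rho_N(K,a))$ for every $K\ge K_0$, every $A>0$ and every profile $a\le\bar a$.

**Theorem 3.5 (The limits of adaptation)** *Let $\theta_0=1+d/(K_0-1)$.*

*a. If $\bar a_k\le Bk^{-\theta_0}$ for $k\ge1$, then MIC is adaptive, provided that $L$ exceeds a constant depending only on $B$ and $\theta_0$.*

*b. If $k^{\theta_0}\bar a_k$ is unbounded, then no estimator is adaptive.*

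*c. Let $a$ be summable. If an estimator has maximal risk $O(\rho_N(2K,a))$ over $\mathcal P_1(2K,A,a)$, then its maximal risk over $\mathcal P_1(K,A,a)$ is at least a positive constant times $\rho_N(K,a)$ for all large $N$.*

PROOF: See appendix B.5. ∎

**Note 5:** Part c shows that the rate in part a cannot be improved. For independent data and for $a_k=\exp(-k^\theta)$ we have $\rho_N\asymp r_N$, so adaptation is free. For $a_k=(k+1)^{-\theta}$ with $\theta>1$ we have $\rho_N\asymp(\log N/N)^{(\kappa-1)/(2\kappa-1+1/\theta)}$. Under polynomial mixing, unknown smoothness therefore has a logarithmic price in the uniform norm.

**Note 6:** The obstruction in part b is that a long excursion which has not yet occurred looks like a dip in the density. Liu and Gao [16] found a related obstruction for contaminated independent samples.

### 3.5 Implementation by Neural Networks

Let $s(y)=1/(1+e^{-y})$. Each estimate $H$ above can be replaced by a finite network
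$$\tilde H(x)=\sum_iv_i\prod_{k=1}^ds\big((x^k-b_i^k)/\epsilon\big),\qquad v_i\ge0,\quad\sum_iv_i=1,$$
with $\|\tilde H'-H'\|\le1/N$, so that the rates are unchanged.

Indeed, $H'$ is bounded and uniformly continuous by lemma A.1. It is therefore uniformly close to its convolution with a narrow product of logistic densities. That kernel is bounded and Lipschitz, so we may replace $H$ in the convolution by a finitely supported distribution that is close to it in the bounded Lipschitz metric.

For $d=1$ this is a monotone network with one hidden layer. A random variate with density $\tilde H'$ is generated by choosing $i$ with probability $v_i$ and adding independent logistic noise of scale $\epsilon$ to each coordinate of $b_i$.

## 4 Discussion

Differentiating a smooth fit to the cumulative gives the optimal uniform rate under every strong mixing condition. The three terms in (4) correspond to three sources of error: independent noise in many cells, persistence in a single cell, and persistence in one of many possible cells.

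Some questions remain. We have not determined exact constants. For bounded pair densities we have not treated $K\le d+1$, although the result for $\mathcal P_1$ has no such restriction. Finally, our results concern the solutions of the fitting problems. We make no claim about the size of the networks or the time needed to train them.

## Appendix: Mathematical Derivations

Below, $|\cdot|$ is the Euclidean norm. The letters $c$ and $C$ denote positive constants that may change from line to line.

## A Basic Inequalities

### A.1 Recovering a Density from Cell Masses

**Lemma A.1** *There are constants $c_0=c_0(d)$ and $c_K=c_K(d)$ such that, for all $H,F\in\mathcal G$, all $K,K'\ge2$ and every dyadic volume $h$,*
$$\|H'-F'\|\le c_K|H|_Kh^{(K-1)/d}+c_{K'}|F|_{K'}h^{(K'-1)/d}+c_0\Delta_h(H,F)/h .$$
*If $|H|_K<\infty$, then $H'$ is uniformly continuous and $\|H'\|\le c_0+c_K|H|_K$.*

PROOF: We use a standard quasi-interpolation formula. Let $\chi$ be smooth, even, supported in $(-\pi,\pi)$ and equal to $1$ near $0$. Let $\Phi$ be the real Schwartz function with $\int\Phi(y)e^{-i\xi y}dy=\chi(\xi)\,i\xi/(e^{i\xi}-1)$. Poisson summation gives, for $\xi$ near $0$,
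$$\sum_{j\in\mathbf Z}\Phi(x-j)\int_j^{j+1}e^{i\xi y}dy=e^{i\xi x}.$$
Differentiating at $\xi=0$ shows that this formula reproduces every polynomial. With $\Phi_d$ the $d$-fold tensor product, put
$$Q_hH(x)=h^{-1}\sum_{j\in\mathbf Z^d}\Phi_d(h^{-1/d}x-j)\,H\big(h^{1/d}(j+[0,1)^d)\big).$$
Subtract from $H'$ its Taylor polynomial of degree $K-2$ at $x$. The rapid decay of $\Phi_d$ then gives $\|Q_hH-H'\|\le c_K|H|_Kh^{(K-1)/d}$.

With $c_0=\sup_x\sum_j|\Phi_d(x-j)|$ we also have $\|Q_hH-Q_hF\|\le c_0\Delta_h(H,F)/h$ and $\|Q_1H\|\le c_0$. This proves both inequalities. Finally, $H'$ is the uniform limit of the Lipschitz functions $Q_hH$. ∎

### A.2 A Maximal Inequality for Cell Frequencies

Throughout this subsection $\alpha(k)\le a_k$ and $T=T_N$. The first lemma is a form of the Hilbert space covariance inequality of Dehling and Philipp [7].

**Lemma A.2** *Let $\xi,\eta$ be random vectors of length at most $1$, measurable with respect to $\mathcal F_t$ and $\sigma(x_s:s\ge t+k)$ respectively. Then $|E\langle\xi,\eta\rangle-\langle E\xi,E\eta\rangle|\le8a_k$.*

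PROOF: By approximation we may assume that $\xi$ and $\eta$ take values $\xi_i$ and $\eta_l$ on finite partitions $(E_i)$ and $(E'_l)$. The matrix $m_{il}=P(E_i\cap E'_l)-P(E_i)P(E'_l)$ satisfies $|\sum m_{il}s_is'_l|\le4a_k$ for all signs $s_i,s'_l$. Grothendieck's inequality says that replacing the products of signs by inner products of vectors in the unit ball multiplies such a bound by at most a universal constant. That constant is less than $2$ [13]. ∎

Fix an integer $1\le\tau\le N$. For $i\le m=\lfloor N/\tau\rfloor$, block $i$ consists of the times $(i-1)\tau<t\le i\tau$. Write $E_i=E[\,\cdot\,|\mathcal F_{i\tau}]$ and
$$\Lambda=\Big(N\tau\sum_{l\ge1,\ l\tau<T}a_{l\tau}\Big)^{1/2}+T .$$

**Lemma A.3** *Let $\xi_i$ be a centered random vector of length at most $1$ that depends only on block $i$. For every $\mathcal E\subset\{1,\dots,m\}$,*
$$E\Big|\sum_{i\in\mathcal E}E_{i-2}\xi_i\Big|\le8\Lambda/\tau .$$

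PROOF: Let $b=\lceil T/\tau\rceil+1$ and $\zeta_i=E_{i-b}\xi_i$. Lemma A.2 gives
$$E|\zeta_i|=E\langle\zeta_i/|\zeta_i|,\xi_i\rangle\le8a_T\le8T/N,$$
with $0/0=0$. The $\zeta_i$ therefore contribute at most $8T/\tau$ in total.

Put $\eta_i=E_{i-2}\xi_i-\zeta_i$, so that $|\eta_i|\le2$ and $E_{i-b}\eta_i=0$. If $l\ge b-2$, then $E\langle\eta_i,\eta_{i+l}\rangle=0$. If $0\le l<b-2$, then $(l+1)\tau<T$ and
$$|E\langle\eta_i,\eta_{i+l}\rangle|\le|E\langle\eta_i,\xi_{i+l}\rangle|+2E|\zeta_{i+l}|\le16a_{(l+1)\tau}+16a_T\le32a_{(l+1)\tau}.$$
Hence $E|\sum_{i\in\mathcal E}\eta_i|^2\le64m\sum_{l\ge1,\,l\tau<T}a_{l\tau}$, and the lemma follows. ∎

**Theorem A.4** *Let $I_1,\dots,I_J$ be disjoint Borel sets. Put $S_j=N(G_N(I_j)-G(I_j))$ and $v_j=\tau^{-1}\mathrm{Var}\sum_{t=1}^\tau1\{x_t\in I_j\}$. Then, with an absolute constant $C$,*
$$E\max_j|S_j|\le C\Big[\big(N\max_jv_j\log(ej)\big)^{1/2}+\tau\log(eJ)+\Lambda\Big].$$

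PROOF: We use martingale approximation, in the spirit of Gordin [9]. The observations after block $m$ contribute at most $\tau$. Let $B_i\in\mathbf R^J$ be the centered vector of counts in block $i$, and let $B_i^2$ be its coordinatewise square. The sets are disjoint, so $|B_i|\le2\tau$ and $|B_i^2-EB_i^2|\le4\tau^2$.

It suffices to bound the sum of the $B_i$ over $\mathcal E$, where $\mathcal E$ is the set of even indices or the set of odd indices. Put
$$R_1=\Big|\sum_{i\in\mathcal E}E_{i-2}B_i\Big|,\qquad R_2=\Big|\sum_{i\in\mathcal E}E_{i-2}(B_i^2-EB_i^2)\Big|.$$
Lemma A.3 gives $ER_1\le16\Lambda$ and $ER_2\le32\tau\Lambda$.

The sum $M_j=\sum_{i\in\mathcal E}(B_{ij}-E_{i-2}B_{ij})$ is a martingale with increments at most $\tau$ in absolute value. Its predictable variation satisfies $\langle M_j\rangle\le Nv_j+R_2$. Set
$$s=\max\Big\{2\tau\log(eJ),\ \big(N\max_jv_j\log(ej)\big)^{1/2}\Big\},\qquad\lambda_j=\frac{2\log(ej)}{s}\le\frac1\tau .$$
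Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $E\exp(\pm\lambda_jM_j-\lambda_j^2\langle M_j\rangle)\le1$. The variable
$$Z=1+\sum_{j,\pm}j^{-2}\exp\big(\pm\lambda_jM_j-\lambda_j^2\langle M_j\rangle\big)$$
thus has $EZ<5$. For all $j$ simultaneously,
$$|M_j|\le\lambda_j\langle M_j\rangle+\frac{2\log j+\log Z}{\lambda_j}\le3s+\frac{R_2}{\tau}+\frac s2\log Z .$$
Take expectations, use $E\log Z\le\log5$, and add $ER_1$. ∎

**Corollary A.5** *Let $h,p\in(0,1]$ and $b\ge1$. Suppose also that $G(I_j)\le bh$ and $P(x_0\in I_j,x_k\in I_j)\le bp$ for all $j$ and all $k\ge1$. With $V=V_N(p)$ and $U=U_N(p)$,*
$$E\max_j|S_j|\le C\Big[\big(bN\{h\log(e/h)+V+U\}\big)^{1/2}+T+\frac Vp\log(eJ)\Big].$$

PROOF: Let $\tau$ be the smaller of $T$ and the first $k\ge1$ with $a_k\le p$. Then $\tau p\le V$. If $l\ge1$ and $l\tau<T$, then $a_{l\tau}\le\min(p,a_k)$ for $(l-1)\tau<k\le l\tau$. Hence $\Lambda\le\sqrt{NV}+T$.

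Number the sets so that $v_1\ge v_2\ge\cdots$. Apply lemma A.2 to the vectors of indicators of the first $j$ sets. This gives
$$v_j\le\frac1j\sum_{i\le j}v_i\le\min\Big(bh,\frac1j\Big)+2\sum_{1\le k<\tau}\min\Big(bp,\frac{8a_k}{j}\Big).$$
We have $\min(h,1/j)\log(ej)\le h\log(e/h)$. By theorem A.4 it remains to show that
$$\log(ej)\sum_{0\le k<T}\min(p,a_k/j)\le3V+2U .$$

If $a_k\le p\sqrt j$, the $k$th term of the sum is at most $\min(p,a_k)/\sqrt j$. Since $\log(ej)\le2\sqrt j$, these indices contribute at most $2V$.

The other indices, if there are any, form a segment $0\le k\le k^*$, and $\log j\le2\log(a_{k^*}/p)$. They contribute at most $(k^*+1)p(1+\log j)\le V+2U$. ∎

To handle infinitely many cubes we use *merging at level $\eta$*. List the dyadic cubes of a given volume that have $G$-mass at most $\eta$. Collect them in order, closing a group as soon as its mass exceeds $\eta$. Every group has mass at most $2\eta$. The groups and the remaining cubes form at most $1+1/\eta$ disjoint sets.

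## B Proofs of the Convergence Theorems

In B.1 and B.2 we write $h=h_N$, $p=h^\gamma$ and $T=T_N$. The hypotheses of theorem 3.2 say that $\kappa>\gamma$.

For $k<T$ we have $a_k\ge T/(2N)$. Therefore $Nh^{2\kappa}\ge V_N(p)\ge T\min(p,T/(2N))$. Whichever term attains the minimum, we obtain
$$T\le\sqrt2\,Nh^\kappa .\tag{6}$$

### B.1 The Upper Bound in Theorem 3.2

We first show that for every sample and every $h'\in\mathcal D_N$, FIC satisfies
$$\|H'-g\|\le C\big[h'^{\,\kappa-1}+\Delta_{h'}(G_N,G)/h'\big].\tag{7}$$
Let $\tilde h$ be the smallest element of $\mathcal D_N$ with $\Delta_{\tilde h}(G,G_N)\le\tilde h^\kappa$. Then $\hat h\le\tilde h$, and so $\Delta_{\tilde h}(H,G_N)/\tilde h\le\hat h^{\kappa-1}\le\tilde h^{\kappa-1}$. Lemma A.1 gives $\|H'-g\|\le2(c_KA+c_0)\tilde h^{\kappa-1}$, which proves (7) when $\tilde h\le h'$.

If $\tilde h>h'$, the volume $h_1=2^{-d}\tilde h\ge h'$ fails the condition that defines $\tilde h$. Thus
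$$h_1^{\kappa-1}<\Delta_{h_1}(G_N,G)/h_1\le\Delta_{h'}(G_N,G)/h',$$
and (7) follows again.

Now let $h'$ be the largest dyadic volume not exceeding $h$. It belongs to $\mathcal D_N$ because $h\ge1/N$. Merge the cubes of volume $h'$ at level $h^\kappa$, obtaining $J\le2h^{-\kappa}$ sets.

These sets satisfy the hypotheses of corollary A.5 with $b=b(d,K,A)$. For single cubes this follows from $\|g\|\le C$ and, when $\gamma=2$, from the bound on the pair densities. For groups it follows because their mass is at most $2h^\kappa\le2p$.

The deviation $|G_N(I)-G(I)|$ of a merged cube exceeds that of its group by at most $2h^\kappa$. Hence, by (4) and (6),
$$E\Delta_{h'}(G_N,G)\le Ch^\kappa\big[1+h^{\kappa-\gamma}\log(2eh^{-\kappa})\big]\le Ch^\kappa .$$
Substituting this into (7) proves the upper bound. ∎

### B.2 The Lower Bound in Theorem 3.2

Dilate a fixed bump to obtain a smooth, compactly supported density $g_0$ that equals its maximum $u$ throughout $[0,2]^d$. We can arrange that $|G_0|_K\le A/2$ and $|G_0|_{2K}\le A/2$, and that $u\le1$ is as small as we wish in terms of $d,K,A$. Fix a smooth function $\psi$ supported inside the unit cube, with $\int\psi=0$ and $\|\psi\|=1$.

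The following construction is based on the infinite server queue, a standard model of long memory [3].

**Lemma B.1** *Let $h,\delta\in(0,1]$, and let $M$ be an integer with $1\le M\le1/h$. For $1\le\ell\le N$, let $w_\ell\ge0$ and $\epsilon_\ell\in[0,1]$ satisfy*
$$\sum_\ell w_\ell\le h,\qquad\sum_{\ell\ge2}w_\ell\le h^\gamma,\qquad M\sum_{\ell>k}w_\ell\le a_k\ \ (k\ge1),\qquad\sum_\ell w_\ell\epsilon_\ell=\delta h^\kappa .$$
*Put $D=N\sum_\ell w_\ell\epsilon_\ell^2/\ell$. Then there are laws $P_0,\dots,P_M\in\mathcal P_\gamma(K,A,a)$ whose marginal densities $g_0,\dots,g_M$ are at mutual distance at least $u\delta h^{\kappa-1}/5$, and such that*
$$P_j(E)^2\le e^DP_0(E)\tag{8}$$
*for every event $E$ determined by $x_1,\dots,x_N$.*

PROOF: Choose disjoint cubes $C_1,\dots,C_M\subset[0,2]^d$ of volume $h$. Let $\psi_j$ be $\psi$ transported to $C_j$, and define the densities $f_{j,\pm}=(1_{C_j}\pm\psi_j)/h$.

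For each $t\in\mathbf Z$, each length $\ell$ and each type $(j,\pm)$, take an independent Poisson number of *bursts* with mean $uw_\ell/(6\ell)$. Such a burst covers the times $t,\dots,t+\ell-1$. With $w=\sum w_\ell$, the mean number of bursts covering a given time is $\mu=uMw/3\le1/3$.

Given the bursts, draw the $x_t$ independently. If exactly one burst covers $t$, use the density $f_{j,\pm}$ of its type. Otherwise use the density
$$f=\frac{g_0-e^{-\mu}\frac{uw}{3h}\sum_j1_{C_j}}{1-\mu e^{-\mu}},$$
which satisfies $0\le f\le2u$. This defines a stationary law $P_0$ with marginal $g_0$. To define $P_j$, multiply the means for type $(j,\pm)$ and length $\ell$ by $1\pm\epsilon_\ell$, and keep $f$ unchanged.

*Marginals.* We have $g_j=g_0+e^{-\mu}(u/3)\delta h^{\kappa-1}\psi_j$. This gives the stated separation. It also gives $|G_j|_K\le A$ when $u$ is small.

*Mixing.* Under any $P_j$, the mean number of bursts covering both $0$ and $k$ is at most $(M/3)\sum_{\ell>k}w_\ell\le a_k/3$. Deleting these bursts makes $(x_t)_{t\le0}$ and $(x_t)_{t\ge k}$ independent, and changes the process with probability at most $a_k/3$. The joint law of this past and future is therefore within $a_k$, in total variation, of the product of its marginals.

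*Pair densities.* Let $\nu_{t,i}$ be the number of bursts of types $(i,\pm)$ covering $t$. The conditional density of $x_t$ is at most $2u+(2/h)\sum_i\nu_{t,i}1_{C_i}$. Counts with different $i$ are independent, $E\nu_{t,i}\le uh/3$, and $\mathrm{Cov}(\nu_{0,i},\nu_{k,i})\le uh^\gamma/3$ for $k\ge1$. When $\gamma=2$, the density of $(x_0,x_k)$ is thus at most $9u^2+2u\le A$.

*Likelihood ratio.* The likelihood ratio of Poisson$(\lambda(1\pm\epsilon))$ to Poisson$(\lambda)$ has second moment $e^{\lambda\epsilon^2}$. For each length, at most $2N$ starting times affect the sample. The likelihood ratio of the relevant bursts therefore has second moment at most $e^D$ under $P_0$. The conditional law of the sample given the bursts does not depend on $j$, so (8) follows from the Cauchy–Schwarz inequality. ∎

We apply the lemma with $h=h_N$ and $\delta=1/2$, according to which term attains the maximum in (4). Weights that are not specified are zero.

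1. *Suppose $Nh^{2\kappa}=V_N(p)=:V$.* Put $b_k=\min(p,a_k)$ for $k<T$, and $b_T=0$. For $\ell\le T$ take
$$M=1,\qquad w_\ell=b_{\ell-1}-b_\ell,\qquad\epsilon_\ell=\delta\ell h^\kappa/V .$$
Then $\sum_{\ell>k}w_\ell=b_k$ for $k\le T$, and $\sum\ell w_\ell=V$. By (6), $\epsilon_\ell\le\sqrt2\delta\le1$. Here $D=\delta^2Nh^{2\kappa}/V=\delta^2$.

2. *Suppose $Nh^{2\kappa}=p\ell\log(a_{\ell-1}/p)$ for some $\ell\le T$.* Take
$$M=\lfloor(a_{\ell-1}/p)^{1/\gamma}\rfloor,\qquad w_\ell=p,\qquad\epsilon_\ell=\delta h^{\kappa-\gamma}.$$
Here $D=\delta^2\log(a_{\ell-1}/p)\le2\delta^2\log(M+1)$.

3. *Suppose $Nh^{2\kappa}=h\log(e/h)$.* Take $M=\lfloor1/h\rfloor$, $w_1=h$ and $\epsilon_1=\delta h^{\kappa-1}$. Here $D\le\delta^2(1+\log(M+1))$.

In each case the hypotheses of the lemma hold and $e^D\le M+1\le2M$.

For any estimator $\hat g$, the events $\Omega_j=\{\|\hat g-g_j\|<ur_N/20\}$ are disjoint. If $P_0(\Omega_0)>3/4$, then $P_0(\Omega_j)<1/(4M)$ for some $j\ge1$, and (8) gives $P_j(\Omega_j)\le2^{-1/2}<3/4$. Under one of the laws, the error is therefore at least $ur_N/20$ with probability at least $1/4$. ∎

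### B.3 Evaluation of the Rate

Since $W_N(h)/h^2$ is nonincreasing, it suffices to solve (4) up to constant factors.

For $a_k=\exp(-k^\theta)$, both $V_N(p)$ and $U_N(p)$ are at most $Cp\log^{1+1/\theta}(e/p)$. When $1/N\le p\le N^{-c}$, the choice $k=\lfloor(\frac12\log(1/p))^{1/\theta}\rfloor$ shows that $U_N(p)$ has this order.

For $a_k=(k+1)^{-\theta}$ we have $T_N\asymp N^{1/(1+\theta)}$ and $U_N(p)\le Cp^{1-1/\theta}$. If $\theta>1$, the same bound holds for $V_N(p)$. When $p\ge N^cT_N^{-\theta}$, the order of $V_N(p)$ is $p^{1-1/\theta}$, $\log N$ or $T_N^{1-\theta}$, according as $\theta>1$, $\theta=1$ or $\theta<1$. Substitution verifies the table in note 1.

PROOF OF COROLLARY 3.3: We always have $r_N\ge cr_N^0$. Moreover, $r_N=O(r_N^0)$ if and only if $W_N(h_N)=O(h_N\log(e/h_N))$.

Let $\gamma=1$. The condition holds if $a_k$ eventually vanishes. Otherwise every fixed $k$ is eventually less than $T_N$, and then $U_N(h_N)\ge(k+1)h_N\log(a_k/h_N)$. Since $k$ is arbitrary, the condition fails.

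Let $\gamma=2$, and suppose that $a_k\le C(\log(ek)/k)^2$. Splitting the sum at $k_0=h^{-1}\log(e/h)$ gives $V_N(h^2)\le Ch\log(e/h)$. Only indices $k\le Ck_0$ contribute to $U_N(h^2)$, so $\log y\le\sqrt y$ gives the same bound for it.

Conversely, suppose that the condition holds. Write $h=h_N$, and take $\tau$ as in the proof of corollary A.5 with $p=h^2$. Then $\tau\le V_N(h^2)/h^2\le Ch^{-1}\log(e/h)$. By (6), $a_\tau\le\max(h^2,T_N/N)\le\sqrt2h^2$. Since $h_N\asymp(\log N/N)^{1/(2\kappa-1)}$ and $a$ is monotone, it follows that $a_k=O((\log k/k)^2)$. ∎

### B.4 Convergence of SIC

Here $d=\gamma=1$ and $h=h_N$. Let $\omega$ be the supremum of $|G_N(I)-G(I)|$ over intervals $I$ of length at most $2h$. The true distribution need not satisfy (1) with our tolerance, so we construct a smooth distribution function that does.

**Lemma B.2** *There is $H_0\in\mathcal G$ with $\|H_0-G_N\|\le C\omega$ and $|H_0|_K\le C(A+\omega h^{-K})$.*

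PROOF: Let $\varphi_j(x)=\varphi(x/h-j)$ be a smooth nonnegative partition of unity, with $\varphi$ supported in $[-1,1]$. Then $\int\varphi=1$. Put $m_j=\int\varphi_j\,dG$ and $\hat m_j=\int\varphi_j\,dG_N$. Integration by parts bounds the integral of $\varphi_j$ against $G_N-G$ over any half line by $C\omega$. In particular $|\hat m_j-m_j|\le C\omega$. Define
$$H_0'=\sum_j\Big[\min(1,\hat m_j/m_j)\,\varphi_jg+(\hat m_j-m_j)_+\,\varphi_j/h\Big],$$
where the first term is zero if $m_j=0$.

The $j$th bracket is nonnegative, has integral $\hat m_j$, and is at $L_1$ distance $|\hat m_j-m_j|$ from $\varphi_jg$. Hence $H_0\in\mathcal G$. At most two indices contribute to $H_0(x)-G_N(x)$, and each contributes at most $C\omega$.

On the support of $\varphi_j$, compare $g$ with its Taylor polynomial $P$ of degree $K-2$ at $jh$. Since $g\ge0$, we have $\int\varphi_j|P|\le m_j+CAh^K$. Equivalence of norms on polynomials then gives, on this support,
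$$h^i|g^{(i)}|\le C(m_j/h+Ah^{K-1}),\qquad0\le i\le K-1 .$$
Consequently $|(\varphi_jg)^{(K-1)}|\le C(m_jh^{-K}+A)$. In $H_0'-g$, the function $\varphi_jg$ has a coefficient of absolute value at most $\min(1,C\omega/m_j)$, and $\varphi_j/h$ has a coefficient at most $C\omega$. The bound on $|H_0|_K$ follows. ∎

PROOF OF THEOREM 3.4: For the three profiles, let $w(p)$ be $p\log(e/p)$, $p\log^{1+1/\theta}(e/p)$ and $p^{1-1/\theta}$ respectively. Then $w(p)/p$ is nonincreasing. By B.3 there is $c>0$ such that, for $p,y\in(0,1]$,
$$W_N(p)\le Cw(p),\qquad w(yp)\le Cy^cw(p),$$
$$w(h)\asymp Nh^{2K},\qquad h\le CN^{-c},\qquad T_N\le CN^{1-c}h^K .$$

Partition the line into nested families of intervals of $G$-mass $p=2^{-l}$. Let $p$ run from $p_0\in(h/2,h]$ down to $p_1\in(h^K/2,h^K]$. An interval of length at most $2h$ lies between two unions of consecutive finest cells whose masses differ by at most $2p_1$. Each union splits into at most $C$ cells of the coarsest level and two cells of every other level. Applying corollary A.5 at each level gives
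$$N\,E\omega\le CNh^K+C\sum_p\Big[\sqrt{Nw(p)}+T_N+\frac{w(p)}p\log\frac ep\Big].$$
The first terms sum geometrically to at most $CNh^K$. There are $O(\log N)$ levels, and $w(p)/p\le w(p_1)/p_1\le Ch^{c(K-1)}Nh^K$. The other terms are therefore also $O(Nh^K)$ in total. Hence $E\omega\le Ch^K$.

By Markov's inequality and lemma B.2, with probability at least $1-C/\lambda$ we have $\omega\le\lambda h^K$, $\|H_0-G_N\|\le\lambda h^K$ and $|H_0|_K\le C\lambda$. The number $i/(N+1)$ lies between $G_N(x_{(i)}-)$ and $G_N(x_{(i)})$, even when there are ties. Thus $H_0$ satisfies (1), and the selected $H$ has $|H|_K\le C\lambda$.

By (1) and monotonicity, $\|H-G_N\|\le\lambda h^K+1/N\le2\lambda h^K$. At the dyadic length $h'\in(h/2,h]$ we therefore have $\Delta_{h'}(H,G)\le5\lambda h^K$. Lemma A.1 completes the proof. ∎

### B.5 Adaptation

PROOF OF THEOREM 3.5a: We use the notation of section 2.2 and take $N$ large.

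*One cube and one stretch.* Put
$$Y_l=Z_l-\tau G(I),\qquad S=\sum_lY_l,\qquad Q=\sum_lY_l^2,\qquad v=v(I)=EQ .$$
The choice of $\tau$ gives $m\sum_{l\ge1}a_{l\tau}\le C(B,\theta_0)$. Use the Cauchy–Schwarz inequality for neighboring blocks and lemma A.2 for the others. Since $|Y_l|\le\tau$, we get
$$ES^2\le3v+C\tau^2,\qquad\mathrm{Var}\,Q\le3\tau^2v+C\tau^4 .$$
By Chebyshev's inequality, with probability at least $0.9$ both $S^2\le C(v+\tau^2)$ and $|Q-v|\le v/2+C\tau^2$. Since $m\to\infty$, the quantity $\sum(Z_l-\bar Z)^2=Q-S^2/m$ then lies between $v/4-C\tau^2$ and $2v+C\tau^2$.

These constants depend only on $B$ and $\theta_0$. If $L$ is large enough, the interval (2) therefore contains $G(I)$ and has length at most $C(\sqrt v+\tau)/n$, where $C$ now depends also on $L$. When these two properties hold we call the stretch *good* for $I$.

*Small cubes.* At each volume, merge the cubes at level $\tau/n$. With probability at least $0.9$, a stretch places at most $20\tau$ points in a given group. In that case $|S|\le20\tau$ and $\sum(Z_l-\bar Z)^2\le(20\tau)^2$ for every cube in the group. Taking $L\ge20$ and enlarging $C$, the stretch is good for all of them.

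*All cubes.* We now use the median-of-means argument, which is applied to mixing data in [17]. Fix a group or an unmerged cube, and consider the $q$ indicators that the stretches are good for it. An event $\Omega$ in one stretch satisfies $E|P(\Omega\mid\text{earlier stretches})-P(\Omega)|\le2a_n$. Replacing the indicators one at a time shows that their joint law is within $2qa_n$, in total variation, of the product law. By Hoeffding's inequality, a majority are good except with probability $e^{-0.32q}+2qa_n$.

There are $O((n/\tau)\log N)$ groups and unmerged cubes over all volumes. The total failure probability is therefore
$$O\big(N^{-1}\log N+n^{-\theta_0^2/(1+\theta_0)}\log^2N\big)=O(N^{-1/2-c}),$$
because $\theta_0>1$. The error is always $O(\log N)$, and $\rho_N\ge N^{-1/2}$, so the failure event contributes $O(\rho_N)$ to the risk. Outside this event $G$ is feasible, and $G^+(I)-G^-(I)\le C(\sqrt{v(I)}+\tau)/n$ for all cubes.

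*The error.* Let $h$ solve (5), and let $h'$ be the largest dyadic volume not exceeding it. For $T_n\le k<\tau$ we have $a_k\le\tau/n$. A cube of volume $h'$ thus has
$$v(I)\le Cn\sum_{k<\tau}\min(h,a_k)\le C\big(nV_n(h)+\tau^2\big).$$
Since $V_n(h)\ge h$ and $K\ge K_0$,
$$h^\kappa\ge n^{-\kappa/(2\kappa-1)}\ge n^{-\theta_0/(1+\theta_0)}\ge\tau/(2n).$$
Hence $\sigma(h')\le Ch^\kappa$, and the value $R$ of (3) at $(G,K,h')$ is at most $C\rho_N$.

Let $(H,K',h'')$ be the selected triple. Its value is at most $R+1/N$. Both $H$ and $G$ are feasible, so $\Delta_y(H,G)\le\sigma(y)$ for every $y\in\mathcal D_N$. Lemma A.1 at the volume $\min(h',h'')$ gives $\|H'-g\|\le2R+1/N$. ∎

For the remaining parts, let $a$ be summable. Then $h\le V_n(h)\le\sum a_k$. The value of $\kappa$ belonging to $2K$ exceeds $2\kappa-1$. It follows that for some $\eta=\eta(d,K)>0$,
$$\rho_N(2K,a)\le CN^{-\eta}\,n^{-(\kappa-1)/(2\kappa-1)}\le CN^{-\eta}\rho_N(K,a).\tag{9}$$

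PROOF OF THEOREM 3.5c: This is a two point argument of the kind used by Lepski [14] and by Brown and Low [2].

Let $h$ solve (5). The derivation of (6) gives $T_n\le\sqrt2\,nh^\kappa$. Apply lemma B.1 as in case 1 of B.2, with $T_n,V_n$ in place of $T_N,V_N$ and with a small fixed $\delta$. Then $D=\delta^2N/n\le(\eta/2)\log N$, and $\varrho=\|g_1-g_0\|\ge c\rho_N(K,a)$.

The law $P_0$ belongs to $\mathcal P_1(2K,A,a)$. By (9) and Markov's inequality, the event $\{\|\hat g-g_1\|<\varrho/2\}$ has $P_0$-probability $O(N^{-\eta})$. By (8), its $P_1$-probability tends to zero. The risk under $P_1$ is therefore eventually at least $\varrho/4$. ∎

PROOF OF THEOREM 3.5b: Take $K=K_0$, so that $\theta_0=\kappa/(\kappa-1)$. For $k\ge1$ put $a_k=\min(\bar a_k,k^{-\theta_0}\log(ek))$. This is a summable profile, and $k^{\theta_0}a_k\to\infty$ along a subsequence. For large $k$ in that subsequence, set
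$$h=a_k^{1/\kappa},\qquad\mu=\delta a_k,\qquad N=\lceil(k/a_k)\log(k/a_k)\rceil,$$
where $\delta$ is a small constant. Then $n\asymp k/a_k$ and $N\ge k$.

Let $\varphi_h$ be a fixed smooth density on the unit cube, rescaled to a cube of volume $h$ in $[0,2]^d$. Build a burst process as in lemma B.1, but with a single type. Its bursts have length $k$, mean number $\mu/k$ per starting time, and density $\varphi_h$. At times not covered by exactly one burst, use
$$f=\frac{g_0-\mu e^{-\mu}\varphi_h}{1-\mu e^{-\mu}} .$$
For small $\delta$, the function $f$ is a density and its distribution function satisfies $|F|_K\le A$.

The process has marginal $g_0$. Its mixing coefficients are at most $3\mu\le a_k$ at lags below $k$, and vanish from lag $k$ on. It therefore belongs to $\mathcal P_1(2K,A,a)$. With probability at least $e^{-2N\mu/k}\ge N^{-\eta/2}$, no burst meets the times $1,\dots,N$. Conditionally on this event, the data are independent with density $f$.

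Let $\rho^0=n^{-(\kappa-1)/(2\kappa-1)}$, which is the rate (5) for independent data. We have $\varrho=\|f-g_0\|\ge ch^{\kappa-1}$, and so
$$\varrho/\rho^0\ge c\,\big(k\,a_k^{1/\theta_0}\big)^{(\kappa-1)/(2\kappa-1)}\to\infty .$$
Given independent data from $f$, an adaptive estimator is thus within $\varrho/2$ of $f$ with probability tending to one. Under the burst process its risk is then at least $cN^{-\eta/2}\rho^0$. Adaptivity and (9) require this risk to be $O(N^{-\eta}\rho^0)$, a contradiction. ∎
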